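# THE CUBIC SPHERICAL OPTIMIZATION PROBLEMS AND THEIR SMALLEST DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies how the cubic three-spherical optimization problem depends on its smallest dimension $\ell$. Zhang, Qi and Ye showed that the problem is NP-hard and has a relative quality bound $\ell^{-1/2}$. We first sharpen NP-hardness to a tight running time bound. Grid sampling reaches relative error $\epsilon$ with $O_\ell(\epsilon^{-(\ell-1)/2})$ singular value computations. Under the strong exponential time hypothesis, the coefficient $1/2$ in this exponent is optimal as $\ell\to\infty$. The problem is also W[1]-hard with parameter $\ell$. Then we improve the quality bound to $\Omega(\ell^{-3/8})$, in deterministic quasi-polynomial time, for tensors of every shape. When the three dimensions are polynomially related, $\Omega(\ell^{-3/8-\eta})$ is reached in polynomial time for every fixed $\eta>0$. The new bounds estimate the optimal value and do not supply a feasible point.

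## 1. INTRODUCTION

The cubic one-spherical, two-spherical and three-spherical optimization problems are

$$(1.1)\qquad \min\{\mathcal Ax^3:\ x\in\Re^n,\ \|x\|=1\},$$

$$(1.2)\qquad \min\{\mathcal Bx^2z:\ x\in\Re^n,\ z\in\Re^q,\ \|x\|=\|z\|=1\},$$

$$(1.3)\qquad \min\Big\{\mathcal Cxyz=\sum_{i,j,k}c_{ijk}x_iy_jz_k:\ x\in\Re^n,\ y\in\Re^p,\ z\in\Re^q,\ \|x\|=\|y\|=\|z\|=1\Big\}.$$

Here $\mathcal A$, $\mathcal B$ and $\mathcal C$ are real third order tensors, $\mathcal A$ is symmetric, and $\mathcal B$ is symmetric in its first two indices. Each problem describes a best rank-one approximation. In (1.3) we arrange that $n=\ell:=\min\{n,p,q\}$. We put $N=p+q$, denote the optimal value by $-\lambda$, and write $L$ for the bit length of the rational input.

Zhang, Qi and Ye [18] related the three problems and, using a result of Nesterov [14], proved that (1.2) and (1.3) are NP-hard. Hillar and Lim [9] excluded a fully polynomial approximation scheme unless P = NP. Harrow and Montanaro [6] obtained constant factor hardness under the exponential time hypothesis (ETH). These results let $\ell$ grow with the input. For fixed $\ell$, approximation schemes were discussed in [18], and Hu, Jiang and Li [11] gave a polynomial time algorithm and a fully polynomial scheme.

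For general $\ell$, a relative quality bound $\ell^{-1/2}$ appears in [8] and in Theorem 5.1 of [18]. So [16] improved it to $\Omega(\sqrt{\log\ell/\ell})$; see also [7]. Following [2], Hsieh, Kothari, Pesenti and Trevisan [10] obtained a tradeoff which, applied to the shortest variable, gives $\Omega(\sqrt{t/\ell})$ in time $2^{O(t)}L^{O(1)}$. Conditional evidence against bounds much better than $\ell^{-1/4}$ in polynomial time is given in [17].

**Contributions.** First, we show that (1.2) and (1.3) are W[1]-hard with the smallest dimension as parameter. Under ETH, they cannot be solved in time $f(\ell)L^{o(\ell)}$. Under the strong exponential time hypothesis (SETH), relative error $\epsilon$ cannot be reached in time $f(\ell)L^{o(\ell)}\epsilon^{-(1/2-\delta)\ell}$ for any $\delta>0$, which matches grid sampling. These results are in Sections 2 and 3. The nearest analogue we know is the W[1]-hardness of norm maximization over polytopes, due to Knauer, König and Werner [13].

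Then we improve the exponent of $\ell$ in the quality bound. For $0\le\delta\le1/8$, we compute a $\frac13\ell^{-3/8+\delta}$-bound in time $\exp(O(\ell^{4\delta}\log^2N))L^{O(1)}$, from the largest singular value of one explicit matrix. The analysis rests on the multiplicativity theorem of [5] and the argmax method of Jeronimo, Wu and Xu [12]. We prove the forms of these tools that we need in Section 4, and the bound in Section 5.

## 2. RELATIONSHIPS OF THESE PROBLEMS AND THEIR HARDNESS

Let $A^{(i)}=(c_{ijk})_{j,k}\in\Re^{p\times q}$, and put

$$T_i=\begin{pmatrix}0&A^{(i)}\\ (A^{(i)})^\top&0\end{pmatrix},\qquad A(x)=\sum_ix_iA^{(i)},\qquad T(x)=\sum_ix_iT_i.$$

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Thus $\lambda=\max_{\|x\|=1}\|A(x)\|=\max_{\|x\|=1}\|T(x)\|$.

The optimal values of (1.1) and (1.2) equal that of (1.3) for the same tensor; see Banach [1] and Theorems 2.1 and 2.2 of [18]. So quality bounds for (1.3) apply to all three problems. Conversely, (1.2) with the $\ell$ slices $T_i$ has optimal value $-\lambda$. So hardness of (1.3) carries over to (1.2).

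**Lemma 2.1.** *There are unit vectors $x^*\in\Re^\ell$ and $u^*\in\Re^N$ with $(u^*)^\top T_iu^*=\lambda x_i^*$ for all $i$.*

*Proof.* Choose unit vectors with $(u^*)^\top T(x^*)u^*=\lambda$, and let $c_i=(u^*)^\top T_iu^*$. Then $\|c\|^2=(u^*)^\top T(c)u^*\le\lambda\|c\|$ and $c^\top x^*=\lambda$. Hence $c=\lambda x^*$. $\square$

An *$\epsilon$-estimate* is a number in $[(1-\epsilon)\lambda,\lambda]$. A *constraint system of type $(m,R,w)$* over $\{0,\dots,M-1\}$ has $m$ variables and $R$ constraints. Each constraint consists of an ordered list of $w$ variables and a list of allowed tuples of values.

In the following reduction, each variable uses only one coordinate of $x$. Moreover, the exponent of $M$ in the required accuracy does not depend on $w$.

**Theorem 2.1.** *There is a computable function $F=F(m,R,w)$ with the following property. Given a constraint system of type $(m,R,w)$ with $R\ge5$ and $w\ge2$, one can construct in time $FM^{O(w)}$ an integer instance of (1.3) with $\ell=m+1$, such that any $\epsilon$-estimate with $\epsilon=1/(FM^2)$ decides whether the system is satisfiable.*

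*Proof.* **The constants.** The *spider* is the tree formed by $R$ paths of $w$ edges with a common endpoint. Let $\rho_1$ be the largest eigenvalue of its adjacency matrix. It contains a star with $R$ edges, so $\rho_1\ge\sqrt R>2$. Let $\rho_0$ be the maximum of $2$ and the corresponding eigenvalue for the spider with one leaf removed. By the Perron–Frobenius theorem, $g:=\rho_1-\rho_0>0$. Fix positive integers $\beta$ and $H$, depending only on $(m,R,w)$, such that

$$\beta\ge160R/g,\qquad H^2\ge4m\rho_1/g.$$

Put $Q=HM$ and $W=2\beta Q^2+RM$.

**The instance.** We build a rooted tree. For each constraint $c$, with variables $(i_1,\dots,i_w)$, and each nonempty prefix $(a_1,\dots,a_j)$ of an allowed tuple, create a node $e=(c,a_1,\dots,a_j)$. Put $i(e)=i_j$ and $a(e)=a_j$. The parent of $e$ is $(c,a_1,\dots,a_{j-1})$, or the root if $j=1$. All degrees are at most $RM$. Let $G$ be the adjacency matrix.

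For $x=(x_0,\dots,x_m)$, let $D(x)$ be the diagonal matrix with entry $0$ at the root and $(Qx_{i(e)}-a(e)x_0)^2$ at any other node $e$. We construct a matrix $A(x)$ of linear forms, with one row per node, such that

$$(2.1)\qquad A(x)A(x)^\top=W\|x\|^2I+x_0^2G-\beta D(x).$$

For each edge, take a column with $x_0$ in the rows of its two endpoints and zeros elsewhere. Every other column has a single nonzero entry. In the row of a non-root node with variable $i$ and value $a$, take $\beta$ such columns with entry $ax_i+Qx_0$. Since

$$(ax_i+Qx_0)^2=(Q^2+a^2)(x_i^2+x_0^2)-(Qx_i-ax_0)^2,$$

the squared norm of each row $e$ is now $\sum_jw_{ej}x_j^2-\beta D(x)_{ee}$, with integers $0\le w_{ej}\le W$. For every $e$ and $j$, add $W-w_{ej}$ columns with entry $x_j$ in row $e$. This proves (2.1).

There are at most $1+RwM^w$ nodes, so the construction takes the stated time. If necessary, we append zero rows so that $m+1$ is the smallest dimension. This does not change $\lambda$.

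**Case 1: the system has a solution $(a_1^*,\dots,a_m^*)$.** Let $x$ be the normalization of $(Q,a_1^*,\dots,a_m^*)$. Then $x_0^2\ge1-m/H^2$. The root and the prefixes that agree with the solution form a spider, on which $D(x)$ vanishes. By (2.1),

$$(2.2)\qquad \lambda^2\ge W+x_0^2\rho_1\ge W+\rho_1-g/4.$$

**Case 2: the system has no solution.** Let $x$ be a unit vector. If $x_0=0$, then $\|A(x)\|^2\le W$. Otherwise put $t_i=Qx_i/x_0$, and let $a_i^*\in\{0,\dots,M-1\}$ be nearest to $t_i$. Put $d(e)=|a(e)-a^*_{i(e)}|$, with $d=0$ at the root. Since $|a-a_i^*|\le2|a-t_i|$ for every value $a$, we have

$$(2.3)\qquad D(x)_{ee}\ge x_0^2d(e)^2/4.$$

Call $e$ *good* if $d(e)=0$, and *bad* otherwise. A non-root node has at most one good child, and the root has at most one for each constraint. Consider the forest induced by the good nodes. Its root component is contained in a spider with one leaf removed, because $a^*$ violates a constraint. Its other components are paths. Its largest adjacency eigenvalue is therefore at most $\rho_0$.

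Let $y$ be a unit vector, and consider an edge with parent $e'$ and child $e$ outside this forest. If $e$ is bad, we use

$$2y_{e'}y_e\le\frac\beta8d(e)^2y_e^2+\frac8{\beta d(e)^2}y_{e'}^2.$$

Each positive value of $d$ occurs at most $2R$ times among the children of $e'$. So the sum of $d(e)^{-2}$ over its bad children is less than $4R$. If $e$ is good, then $e'$ is bad, and we use

$$2y_{e'}y_e\le\frac\beta8d(e')^2y_{e'}^2+\frac8\beta y_e^2.$$

A bad node is the parent in at most one edge of this second kind. Summing over all edges gives

$$y^\top Gy\le\rho_0+\frac{40R}\beta+\frac\beta4\sum_ed(e)^2y_e^2.$$

Together with (2.1), (2.3) and $x_0^2\le1$, this yields

$$(2.4)\qquad \lambda^2\le W+\rho_0+g/4=W+\rho_1-3g/4.$$

**The accuracy.** Suppose that $2\epsilon(W+\rho_1)\le g/4$. By (2.2), the square of an $\epsilon$-estimate is at least $W+\rho_1-g/2$ in Case 1. By (2.4), it is at most $W+\rho_1-3g/4$ in Case 2. Since $W\le(2\beta H^2+R)M^2$, the choice $\epsilon=1/(FM^2)$ suffices for a computable $F$. $\square$

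Finding an $m$-clique in a graph with $M$ vertices is W[1]-hard with parameter $m$ [4]. Under ETH, it cannot be done in time $f(m)M^{o(m)}$ [3]. Here and below, $f$ is an arbitrary computable function.

**Theorem 2.2.** *Problem (1.3) is W[1]-hard with parameter $\ell$. Unless FPT = W[1], an $\epsilon$-estimate cannot be computed in time $f(\ell)(L/\epsilon)^{O(1)}$. Under ETH, it cannot be computed in time $f(\ell)(L/\epsilon)^{o(\ell)}$.*

*Proof.* For $m\ge4$, the clique problem is a constraint system of type $(m,\binom m2,2)$ whose allowed pairs are the ordered pairs of adjacent vertices. Theorem 2.1 gives $\ell=m+1$, and it bounds $L$ and $1/\epsilon$ by a computable function of $m$ times $M^{O(1)}$. $\square$

## 3. OPTIMALITY OF THE PTAS OF (1.3)

We first record the cost of grid sampling. The method is standard; compare [11].

**Proposition 3.1.** *For $0<\epsilon<1$, an $\epsilon$-estimate can be computed in time $f(\ell)\epsilon^{-(\ell-1)/2}(L+\log(1/\epsilon))^{O(1)}$ for some computable $f$.*

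*Proof.* Let $J=\lceil\sqrt{\ell/\epsilon}\,\rceil$. Consider the vectors with one coordinate equal to $1$ and all others in $\{0,\pm1/J,\dots,\pm1\}$. There are at most $\ell(2J+1)^{\ell-1}$ of them. Some multiple of $x^*$ of norm at least $1$ lies within $\sqrt\epsilon/2$ of one of these vectors. The normalization $\hat x$ of that grid vector satisfies $|\hat x^\top x^*|\ge1-\epsilon/4$. By Lemma 2.1,

$$\|A(\hat x)\|\ge|(u^*)^\top T(\hat x)u^*|\ge(1-\epsilon/4)\lambda.$$

It remains to approximate $\|A(\hat x)\|$ from below, with relative error $\epsilon/2$, at every grid point. $\square$

SETH asserts that there is no $\delta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas in $v$ variables can be decided in time $2^{(1-\delta)v}v^{O(1)}$. The next proof uses the familiar grouping of variables, as in [15].

**Theorem 3.1.** *Assume SETH. There is no $\delta>0$ for which an algorithm computes $\epsilon$-estimates for all instances of (1.3) in time*

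$$f(\ell)\,L^{o(\ell)}\,\epsilon^{-(1/2-\delta)\ell}.$$

*Proof.* Suppose that such an algorithm exists, where we may take $\delta<1/2$. Fix $w\ge2$ and a large constant $m$. Given a $w$-CNF formula in $v$ variables, add dummy variables and form $m$ groups of $\lceil v/m\rceil$ variables each. Regard each group as one variable with $M=2^{\lceil v/m\rceil}$ values. For each set of $w$ groups, impose the constraint that all clauses lying within these groups hold. This is an equivalent system of type $(m,\binom mw,w)$.

By Theorem 2.1, the system is decided by an instance with $\ell=m+1$, $L=O(M^{\kappa w})$ and $1/\epsilon=O(M^2)$. Here $\kappa$ is an absolute constant. Up to a factor polynomial in $v$, the total time is

$$O\big(M^{\kappa w}+M^{\kappa w\cdot o(m)+(1-2\delta)(m+1)}\big).$$

If $m$ is large enough in terms of $w$ and $\delta$, this is $O(M^{(1-\delta)m})=O(2^{(1-\delta)v})$. Since $\delta$ does not depend on $w$, SETH fails. $\square$

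*Remark.* The statement has to be asymptotic in $\ell$. For each fixed $\ell$, the problem is polynomial time solvable [11].

## 4. TWO NORM ESTIMATES

For real symmetric matrices $S=(S_1,\dots,S_\ell)$ of equal size, define

$$\theta(S)=\max\Big\{\Big\|\sum_{i,j}B_{ij}S_i\otimes S_j\Big\|:\ B\in\Re^{\ell\times\ell},\ \|B\|_F=1\Big\}.$$

The first estimate says that two copies control all tensor powers. This fact is due to [5, Lemma 3.2]. We include a proof of the real version used here.

**Lemma 4.1.** *For every $k\ge1$ and every $X\in(\Re^\ell)^{\otimes k}$,*

$$\Big\|\sum_{i_1,\dots,i_k}X_{i_1\cdots i_k}S_{i_1}\otimes\cdots\otimes S_{i_k}\Big\|\le\big(\sqrt2\,\theta(S)\big)^{k/2}\|X\|_F.$$

*Proof.* Let $\mathcal S$ be the tensor with slices $S_i$. Let $a_j$ be the maximum of $\langle\mathcal S^{\otimes j},X\otimes Y\otimes Z\rangle$ over real tensors $X,Y,Z$ of order $j$ and unit Frobenius norm. We must show that $a_k\le(\sqrt2\,\theta(S))^{k/2}$. Taking tensor products gives $a_{j+j'}\ge a_ja_{j'}$.

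For a square matrix with singular value decomposition $X=\sum_t\sigma_tu_tv_t^\top$, put $X'=(XX^\top)^{1/2}$ and $X''=(X^\top X)^{1/2}$. Both have the same Frobenius norm as $X$. For symmetric $\Omega\succeq0$,

$$(4.1)\qquad \langle\Omega,X'\rangle+\langle\Omega,X''\rangle-2\langle\Omega,X\rangle=\sum_t\sigma_t(u_t-v_t)^\top\Omega(u_t-v_t)\ge0.$$

If $\Omega\succ0$, equality forces $X$ to be symmetric.

Fix $r\ge2$, and name the $2r$ index positions $(i_1,j_1),\dots,(i_r,j_r)$. A *splitting* divides them into two ordered lists of length $r$, and so turns $X,Y,Z$ into square matrices. For every splitting, the objective equals $\tau^\top(X\otimes Y\otimes Z)\tau$, where $\tau$ is $\mathcal S^{\otimes r}$ written as a vector. Apply (4.1) to $X\otimes Y\otimes Z$ with $\Omega=\tau\tau^\top$. It shows that whenever $(X,Y,Z)$ is a maximizer, so are $(X',Y',Z')$ and $(X'',Y'',Z'')$.

Let $\Gamma$ be an $\ell\times\ell$ standard complex Gaussian matrix, let $K=\Gamma\Gamma^*$, and define

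$$\Omega_{i_1j_1\cdots i_rj_r}=\mathbb E\,K_{i_1j_1}\cdots K_{i_rj_r}.$$

This tensor is real, because $K$ and $\bar K$ have the same distribution. Consider the splittings

$$(i_1,\dots,i_r\mid j_1,\dots,j_r)\quad\text{and}\quad(i_1,j_1,i_3,\dots,i_r\mid j_2,i_2,j_3,\dots,j_r).$$

Under them, $\Omega$ becomes

$$\mathbb E\,K^{\otimes r}\quad\text{and}\quad\mathbb E\,\big[\operatorname{vec}(K)\operatorname{vec}(K)^*\otimes K^{\otimes(r-2)}\big],$$

respectively. Both matrices are positive definite. Indeed, $K\succ0$ almost surely, and $K$ has a density on the Hermitian matrices, whose complex span is $\mathbb C^{\ell\times\ell}$.

Among the maximizers for $a_{2r}$, choose one with $\langle\Omega,X\rangle$ largest. For each of the two splittings, the left side of (4.1) is then nonpositive, so $X$ is a symmetric matrix. Composing these two symmetries exchanges the pairs $(i_1,j_1)$ and $(i_2,j_2)$ and fixes the others. The same argument applies to any two pairs. Hence $X\in\operatorname{Sym}^r(\Re^{\ell\times\ell})$.

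Write the objective at this maximizer as $\langle V,X\rangle$, where $V$ depends on $Y$ and $Z$. The space $\operatorname{Sym}^r(\mathbb C^{\ell\times\ell})$ has dimension $d_r\le(r+1)^{\ell^2}$. By Schur's lemma, its orthogonal projector is $\Pi=d_r\,\mathbb E\,(bb^*)^{\otimes r}$, where $b=\operatorname{vec}(B)$ is uniform on the complex unit sphere. Therefore

$$a_{2r}^2\le\|\Pi V\|_F^2=d_r\,\mathbb E\,\Big|Y^\top\Big(\sum_{i,j}B_{ij}S_i\otimes S_j\Big)^{\otimes r}Z\Big|^2\le d_r\big(\sqrt2\,\theta(S)\big)^{2r}.$$

The last step uses $\|\operatorname{Re}B\|_F+\|\operatorname{Im}B\|_F\le\sqrt2$. Finally, take $r=kt$, use $a_k^{2t}\le a_{2kt}$, and let $t\to\infty$. $\square$

The second estimate shows that averaging over copies reduces $\theta$. For an integer $s\ge1$, define the $N^s\times N^s$ matrices

$$(4.2)\qquad S_i=\frac1s\sum_{t=1}^sI^{\otimes(t-1)}\otimes T_i\otimes I^{\otimes(s-t)},\qquad S(x)=\sum_ix_iS_i.$$

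The proof adapts the argmax method of [12].

**Lemma 4.2.** *The matrices (4.2) satisfy $\theta(S)\le(1+2\sqrt\ell/s)\lambda^2$.*

*Proof.* Let $B=\sum_j\sigma_j\alpha_j\beta_j^\top$ be a singular value decomposition with $\|B\|_F=1$. Then $\sigma_j\le1$ and $\sum_j\sigma_j\le\sqrt\ell$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_j\sigma_jS(\alpha_j)\otimes S(\beta_j)\Big\|\le\Big\|\sum_j\sigma_jS(\alpha_j)^2\Big\|^{1/2}\Big\|\sum_j\sigma_jS(\beta_j)^2\Big\|^{1/2}.$$

So it suffices to bound the largest eigenvalue $h$ of $K=\sum_j\sigma_jS(\alpha_j)^2$ for orthonormal vectors $\alpha_j$. If $s=1$, then $h\le\sqrt\ell\lambda^2$. Assume that $s\ge2$.

Let $P$ be the projector onto the eigenspace of $h$. It commutes with permutations of the $s$ factors. Hence

$$\psi(U_1,\dots,U_s)=\operatorname{tr}\big(P(U_1\otimes\cdots\otimes U_s)\big)$$

is a nonzero symmetric multilinear form on $\mathbb C^{N\times N}$. Choose $U$ with $\|U\|_F=1$ that maximizes $|\psi(U,\dots,U)|$, and adjust its phase so that $\mu=\psi(U,\dots,U)>0$. If $\operatorname{tr}(U^*V)=0$, then for all $\zeta\in\mathbb C$,

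$$|\psi(U+\zeta V,\dots,U+\zeta V)|\le\mu\big(1+|\zeta|^2\|V\|_F^2\big)^{s/2}.$$

The phase of $\zeta$ is arbitrary, so the terms of first and second order give

$$(4.3)\qquad \psi(V,U,\dots,U)=0,\qquad |\psi(V,V,U,\dots,U)|\le\frac{\mu\|V\|_F^2}{s-1}.$$

Put $R_j=T(\alpha_j)$ and write $R_jU=c_jU+V_j$, where $c_j=\operatorname{tr}(U^*R_jU)\in\Re$ and $V_j$ is orthogonal to $U$. Since $PK=hP$,

$$h\mu=\sum_j\sigma_j\Big[\frac1s\psi(R_j^2U,U,\dots,U)+\frac{s-1}s\psi(R_jU,R_jU,U,\dots,U)\Big].$$

By (4.3), the first value of $\psi$ equals $\mu(c_j^2+\|V_j\|_F^2)$. The second has modulus at most $\mu\big(c_j^2+\|V_j\|_F^2/(s-1)\big)$. Thus

$$h\le\sum_j\sigma_j\Big(c_j^2+\frac2s\|V_j\|_F^2\Big).$$

Now $\|V_j\|_F\le\|R_j\|\le\lambda$. Also $\|c\|^2=\operatorname{tr}\big(U^*T(\sum_jc_j\alpha_j)U\big)\le\lambda\|c\|$, so $\|c\|\le\lambda$. The lemma follows. $\square$

## 5. RELATIVE QUALITY BOUND OF (1.3)

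We use Definition 5.1 of [18], specialized to our problem.

**Definition 5.1.** Let $0<E\le1$. An *$E$-bound* for (1.3) is a number $b$ with $-\lambda\le b\le-E\lambda$.

We state the time needed to find $b$ separately.

*Algorithm 5.1.*

- Initial step: Input $\mathcal C$, an even integer $k\ge2$ and an integer $1\le s\le\sqrt\ell$. Form the matrices $T_i$ and the matrices $S_i$ of (4.2).
- Main step: Form the $N^{sk}\times N^{sk}$ matrix

$$Z=\sum_{i_1,\dots,i_k=1}^\ell\operatorname{tr}(T_{i_1}T_{i_2}\cdots T_{i_k})\,S_{i_1}\otimes S_{i_2}\otimes\cdots\otimes S_{i_k}.$$

- Output a rational number $\Lambda$ with $\|Z\|^{1/(2k)}\le\Lambda\le1.01\|Z\|^{1/(2k)}$.

**Theorem 5.1.** *Algorithm 5.1 is deterministic and runs in time $N^{O(sk)}L^{O(1)}$. Its output satisfies*

$$(5.1)\qquad \lambda\le\Lambda\le1.45\,\ell^{3/8}s^{-1/4}N^{1/(2k)}\lambda.$$

*In the same time, it yields an $E$-bound for (1.3) with*

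$$E=\tfrac23\,s^{1/4}\ell^{-3/8}N^{-1/(2k)}.$$

*Proof.* Take $x^*$ and $u^*$ from Lemma 2.1, and put $v=(u^*)^{\otimes s}$. Then $v^\top S_iv=\lambda x_i^*$. Since $k$ is even and $\|T(x^*)\|=\lambda$,

$$\|Z\|\ge(v^{\otimes k})^\top Zv^{\otimes k}=\lambda^k\operatorname{tr}\big(T(x^*)^k\big)\ge\lambda^{2k}.$$

This is the first inequality in (5.1).

For the second, let $X_{i_1\cdots i_k}=\operatorname{tr}(T_{i_1}\cdots T_{i_k})$. Since $\|T_i\|\le\lambda$,

$$\|X\|_F^2=\operatorname{tr}\Big[\Big(\sum_iT_i\otimes T_i\Big)^k\Big]\le N^2\ell^k\lambda^{2k}.$$

Lemma 4.2 and $s\le\sqrt\ell$ give $\theta(S)\le3\sqrt\ell\,\lambda^2/s$. By Lemma 4.1,

$$\|Z\|\le\Big(\frac{3\sqrt{2\ell}}s\Big)^{k/2}N\ell^{k/2}\lambda^{2k}.$$

Taking the $2k$th root proves (5.1), because $1.01\cdot3^{1/4}2^{1/8}<1.45$.

Put $\varrho=\ell^{3/8}s^{-1/4}N^{1/(2k)}$, and choose a rational $r\in[1.45\varrho,1.5\varrho]$. By (5.1), $b=-\Lambda/r$ is an $E$-bound.

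The matrix $Z$ is a sum of $\ell^k\le N^k$ rational matrices of order $N^{sk}$. Its norm can be approximated within a fixed relative error in time polynomial in its bit length. This gives the running time. $\square$

**Corollary 5.1.** *Fix $c,\eta>0$. For instances with $N\le\ell^c$, a $\frac23\ell^{-3/8-\eta}$-bound for (1.3) can be found in polynomial time. In particular, this holds for (1.1) with $\ell=n$.*

*Proof.* Take $s=1$ and a fixed even $k\ge c/(2\eta)$. $\square$

**Corollary 5.2.** *For all $n,p,q$ and $0\le\delta\le1/8$, a $\frac13\ell^{-3/8+\delta}$-bound for (1.3) can be found in time $\exp(O(\ell^{4\delta}\log^2N))L^{O(1)}$. For $\delta=0$, the time is quasi-polynomial.*

*Proof.* Take $s=\lfloor\ell^{4\delta}\rfloor\ge\ell^{4\delta}/2$ and the least even $k\ge\log_2N$. Then $N^{1/(2k)}\le\sqrt2$, and $\frac23\cdot2^{-3/4}>\frac13$. $\square$

*Remark.* The tradeoff of [10] gives the quality of Corollary 5.2 in time $\exp(O(\ell^{1/4+2\delta}))L^{O(1)}$. Our exponent is of smaller order whenever $\log N=o(\ell^{1/8-\delta})$. Unlike the methods of [8, 10, 16, 18], Algorithm 5.1 does not return a feasible point. We also do not prove that the exponent $3/8$ is optimal, or that it can be reached in polynomial time for every shape.
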